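# A CONVERSE TO BARRON'S THEOREM FOR NETWORKS WITH GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f$ be a function on $\mathbf R^s$ whose $L^4$ norm with respect to the standard Gaussian measure is at most one, and which lies within $\varepsilon$ of a polynomial of degree $m$ in $L^2$. We prove that if a network with one hidden layer of $n$ neurons approximates $f$ to within $\varepsilon$ in $L^2$, then $f$ lies within $3\varepsilon$ of a function whose Barron norm is at most $(nm/\varepsilon)^{C\log 2n}$. The constant $C$ is absolute, the weights are unrestricted, and the neurons may be arbitrary square integrable ridge functions. Consequently, for such targets with $m$ polynomial in $s/\varepsilon$, approximation by subexponentially many neurons is equivalent to approximation with subexponential Barron norm. We also show that, in the Gaussian $L^2$ norm, one hidden layer needs exponentially many neurons to localize on the cube.

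## 1. INTRODUCTION

Networks with one hidden layer and a sigmoidal activation function can approximate every continuous function on a compact set [7], but the number of neurons may have to be exponential in the dimension. Barron [3] found a condition under which this does not happen: if the Fourier transform of the target has first absolute moment $K$, then $O(K^2/\varepsilon^2)$ neurons give an $L^2$ error $\varepsilon$ on the unit ball. It is natural to ask whether a condition of this kind is also necessary. The difficulty is that the neurons of a small network may have enormous coefficients and nearly cancel.

Chui, Li, and Mhaskar [5] met this difficulty in proving that one hidden layer cannot provide localized approximation. They showed that, along a subsequence, a bounded sequence of Heaviside networks of fixed size splits into a part with bounded coefficients and a part supported on sets of small measure [5, Propositions 3.2 and 3.3]. A Fourier argument then finishes their proof. They noted that this compactness argument depends on the Heaviside function, and they studied localization for other activation functions in [6].

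The later inverse theorems known to us either assume a bound on the weights [9], or concern prescribed hidden parameters in a fixed dimension [18, 19]. Vardi and Shamir [22] showed how to remove large weights from a ReLU network, at the price of additional layers. Exponential lower bounds for particular families of targets were obtained in [8, 11, 23].

In this paper we prove a quantitative form of the splitting in [5] that holds for arbitrary activation functions and in all dimensions, when the input is Gaussian. It gives a converse to Barron's theorem for targets with a bounded fourth moment and a mild amount of smoothness. Up to a quasi-polynomial loss, large weights and special activation functions add nothing to what Barron's construction achieves with any fixed sigmoidal function. We do not obtain a polynomial loss, and we explain the obstacle at the end of §3. Applications to localized approximation are given in §4.

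The only property of a network that we use is that the translates of its polynomial part span a space of small dimension. This quantity is familiar from the method of partial derivatives [21]. It is also the rank of a Hankel form on the Fock space, and the theory of such forms [15] gives related decompositions with constants that depend on the dimension. We remove this dependence by means of an infimal convolution inequality [4, 20]. The idea of decomposing a measure by conditioning on a Gaussian observation comes from stochastic localization (cf. [10]).

## 2. THE CONVERSE THEOREM

Throughout, $\gamma$ is the standard Gaussian measure on $\mathbf R^s$, $\|\cdot\|_p$ is the norm of $L^p(\gamma)$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\gamma)$. The letters $C$ and $c$ denote positive absolute constants whose values may change. Let $P_m$ be the orthogonal projection onto the polynomials of degree at most $m$, and let $H_j:=P_j-P_{j-1}$, with $H_0:=P_0$. Since $\|\nabla f\|_2^2=\sum_j j\|H_jf\|_2^2$, we have

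$$\|f-P_mf\|_2\le (m+1)^{-1/2}\|\nabla f\|_2. \tag{2.1}$$

We denote by $\mathcal R_n$ the class of all sums $\sum_{i=1}^n g_i(w_i\cdot x)$, where the $w_i$ are unit vectors and each term is a real function in $L^2(\gamma)$. It contains the class $\Pi_{n,\sigma}$ of networks $\sum_{i=1}^n c_i\sigma(w_i\cdot x+b_i)$ with arbitrary real weights, for every measurable $\sigma$ of polynomial growth. We put

$$E_n(f):=\inf_{g\in\mathcal R_n}\|f-g\|_2 .$$

A function $\sigma$ is called *sigmoidal* if it is bounded and measurable and has the limits $0$ at $-\infty$ and $1$ at $+\infty$. If $h(x)=\int e^{i\xi\cdot x}\,d\nu(\xi)$ for a complex measure $\nu$ on $\mathbf R^s$, its *Barron norm* is

$$\|h\|_B:=\int(1+|\xi|)\,d|\nu|(\xi). \tag{2.2}$$

Let $C_0$ be a sufficiently large absolute constant. For integers $n,m\ge1$ and $0<\varepsilon\le1/2$, we write

$$k:=\min(s,n),\qquad d:=\lceil C_0\log(nm/\varepsilon)\rceil,\qquad K=K(s,n,m,\varepsilon):=2^d\binom{k+d}{d}. \tag{2.3}$$

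The binomial coefficient is at most $(k+1)^d$, and also at most $(1+\theta)^k(1+1/\theta)^d$ for every $\theta>0$. Hence

$$K\le (nm/\varepsilon)^{C\log 2k},\qquad K\le e^{\theta s}(nm/\varepsilon)^{C\log(4/\theta)},\quad 0<\theta\le1. \tag{2.4}$$

Our main result is the following.

**Theorem 2.1.** *Let $f$ be a real function on $\mathbf R^s$ with $\|f\|_4\le1$. For all $n,m\ge1$ and $0<\varepsilon\le1/2$ there is a real function $h$ such that*

$$\|h\|_B\le K,\qquad \|f-h\|_2\le E_n(f)+\|f-P_mf\|_2+\varepsilon. \tag{2.5}$$

*Furthermore, for every sigmoidal $\sigma$, the function $h$ lies within $\varepsilon$ in $L^2(\gamma)$ of a network $\sum c_i\sigma(w_i\cdot x+b_i)$ with at most $C_\sigma K^6$ neurons and $\sum|c_i|\le8K^2$. Here $C_\sigma$ depends only on $\sup|\sigma|$.*

For comparison, if $g\in\mathcal R_n$, then $P_mg$ is a polynomial of degree at most $m$ in $k$ variables. Expanding it directly gives a bound involving $\binom{k+m}{m}$, which is exponential in $\min(k,m)$. The theorem replaces the degree $m$ by the logarithmic quantity $d$.

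We next apply this to a sequence of real targets $f_s$ on $\mathbf R^s$, $s=1,2,\dots$. We assume that, for some constant $A\ge1$,

$$\|f_s\|_4\le1,\qquad \|f_s-P_mf_s\|_2\le As^Am^{-1/A},\qquad s,m\ge1. \tag{2.6}$$

By (2.1), the second condition holds if the Lipschitz constants grow polynomially in $s$. It also holds for characteristic functions of arbitrary convex sets [1, 16]. Fix a sigmoidal $\sigma$, and consider three measures of complexity:

(i) $n_s(\varepsilon)$, the least $n\ge1$ with $E_n(f_s)\le\varepsilon$;

(ii) $n_{s,\sigma}(\varepsilon)$, the least $n\ge1$ such that $\|f_s-g\|_2\le\varepsilon$ for some $g\in\Pi_{n,\sigma}$;

(iii) $b_s(\varepsilon):=1+\inf\{\|h\|_B: h\text{ real},\ \|f_s-h\|_2\le\varepsilon\}$.

**Corollary 2.2.** *Assume (2.6). If one of these three quantities is $e^{o(s)}$ for every fixed $\varepsilon>0$, then so are the other two. If one of them is bounded by $\exp(a\log^a(2s/\varepsilon))$ for some constant $a$, all $s$, and all $\varepsilon\le1/2$, then so are the other two, with another constant.*

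The proof of Theorem 2.1 rests on a description of what cancellation between neurons can produce. For $a,b\in\mathbf R^s$, the formula

$$U_{a,b}\phi(x):=e^{a\cdot x-|a|^2+ib\cdot x}\,\phi(x-2a) \tag{2.7}$$

defines a unitary operator on $L^2(\gamma)$, because $e^{2a\cdot x-2|a|^2}d\gamma(x)$ is the translate of $\gamma$ by $2a$.

**Definition 2.3.** A *packet* with center $(a,b)$ is a function $U_{a,b}\phi$, where $\phi$ is complex valued and

$$\sum_{j\ge0}(6/5)^j\|H_j\phi\|_2^2\le1. \tag{2.8}$$

Up to an error $\delta$, a packet is an exponential times a polynomial of degree $O(\log(1/\delta))$. We write $\overline{\rm aco}\,X$ for the closed absolutely convex hull of a set $X\subset L^2(\gamma)$.

**Theorem 2.4.** *Let $p$ be a polynomial of degree at most $m$ on $\mathbf R^s$ whose translates span a space of dimension at most $N$. Let $X_m$ be the set of packets whose centers satisfy $|a|^2+|b|^2\le8m$. Then*

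$$p\in N\|p\|_2\ \overline{\rm aco}\,X_m. \tag{2.9}$$

*In particular, this holds with $N=nm+1$ for $p=P_mg$, $g\in\mathcal R_n$.*

The factor in (2.9) is linear in the number of neurons and does not depend on $s$. The quasi-polynomial loss in Theorem 2.1 arises only when polynomials of logarithmic degree are expanded in plane waves.

## 3. PROOFS OF THE THEOREMS IN §2

We shall use three known results.

*Maurey's lemma* (cf. [3, Lemma 1]). If $f$ lies in the closed convex hull of a subset $X$ of the unit ball of a Hilbert space, then for each integer $L\ge1$ some average of $L$ elements of $X$ lies within $2/\sqrt L$ of $f$.

*Mehler's formula and Nelson's inequality* [14, Chapters 4 and 5]. For $0<r<1$, the operator $T_r:=\sum_j r^jH_j$ satisfies

$$T_r\psi(x)=\int\psi\big(rx+\sqrt{1-r^2}\,z\big)\,d\gamma(z),\qquad \|T_r\psi\|_{1+r^{-2}}\le\|\psi\|_2. \tag{3.1}$$

In particular,

$$\|q\|_4\le3^{D/2}\|q\|_2\quad\text{for every polynomial } q \text{ of degree at most } D. \tag{3.2}$$

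*The Prékopa–Leindler inequality* [12]. If $u_0,u_1,u_2$ are nonnegative integrable functions on a Euclidean space and $u_1(x)u_2(y)\le u_0((x+y)/2)^2$ for all $x,y$, then $\int u_1\int u_2\le(\int u_0)^2$.

The proof of Theorem 2.4 takes place in spaces of entire functions. For $z,w\in\mathbf C^s$ we write $z\cdot w=\sum z_jw_j$, without conjugation. For $t>0$, let $\mu_t$ be the probability measure on $\mathbf C^s$ with density $(\pi t)^{-s}e^{-|z|^2/t}$. If $F(z)=\sum c_\alpha z^\alpha$ is entire, we put

$$\|F\|_{(t)}^2:=\int|F|^2\,d\mu_t=\sum_\alpha t^{|\alpha|}\alpha!\,|c_\alpha|^2,\qquad F_y(z):=F(z+y).$$

Since $\mu_t*\mu_{t'}=\mu_{t+t'}$, we have

$$\int\|F_y\|_{(t)}^2\,d\mu_{t'}(y)=\|F\|_{(t+t')}^2. \tag{3.3}$$

Products satisfy

$$\|FG\|_{(t)}\le\|F\|_{(t_1)}\|G\|_{(t_2)},\qquad 1/t=1/t_1+1/t_2. \tag{3.4}$$

To see this, apply the Cauchy–Schwarz inequality to each Taylor coefficient of $FG$, and use

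$$\sum_{\beta\le\alpha}\frac{t_1^{-|\beta|}\,t_2^{-|\alpha-\beta|}}{\beta!\,(\alpha-\beta)!}=\frac{t^{-|\alpha|}}{\alpha!}.$$

For $v\in\mathbf C^s$, we define

$$W_v^tF(z):=e^{\bar v\cdot z-t|v|^2/2}F(z-tv).$$

The inverse of $W^t_v$ is $W^t_{-v}$. Completing the square in the integral gives, for $\tau\ge0$,

$$\|W^t_{-v}F\|_{(t+\tau)}^2=e^{\tau|v|^2}\|F_{-\tau v}\|_{(t+\tau)}^2. \tag{3.5}$$

The case $\tau=0$ shows that $W_v^t$ preserves $\|\cdot\|_{(t)}$.

Let $\psi_\alpha$ be the orthonormal Hermite polynomials, and put

$$e_w(x):=e^{w\cdot x-w\cdot w/2}=\sum_\alpha \frac{w^\alpha}{\sqrt{\alpha!}}\,\psi_\alpha(x),\qquad w\in\mathbf C^s. \tag{3.6}$$

Then $\|e_w\|_2=e^{|w|^2/2}$. The Bargmann transform $Sf(z):=\int fe_z\,d\gamma$ (cf. [2]) sends $\psi_\alpha$ to $z^\alpha/\sqrt{\alpha!}$. It is therefore unitary from $L^2(\gamma)$ onto the entire functions with $\|F\|_{(1)}<\infty$, and

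$$\|S\phi\|_{(t)}^2=\sum_jt^j\|H_j\phi\|_2^2. \tag{3.7}$$

For $v=a-ib$ we have

$$S^{-1}W_v^1S=\lambda\,U_{a,b},\qquad |\lambda|=1. \tag{3.8}$$

Indeed, $Se_w(z)=e^{w\cdot z}$, so the left side sends $e_w$ to $e^{-|v|^2/2}e_{\bar v}(x)\,e_w(x-2a)$, and the functions $e_w$ span a dense subspace.

In the next two propositions, $F$ is a polynomial of degree at most $m$ on $\mathbf C^s$ with $\|F\|_{(1)}=1$, whose translates span a space $V$ of dimension at most $N$.

**Proposition 3.1.** *We have*

$$\int\|F_y\|_{(3/4)}\,d\mu_{1/2}(y)\le\sqrt N. \tag{3.9}$$

The mean square of this integrand is $\|F\|^2_{(5/4)}$, which can be as large as $(5/4)^m$. It is essential that (3.9) involves the first power.

*Proof.* Let $\{\Phi_l\}$ be a basis of $V$ that is orthonormal for $\|\cdot\|_{(7/8)}$. We expand $F_z\in V$ in this basis and translate once more by $z$. The Cauchy–Schwarz inequality gives

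$$\|F_{2z}\|_{(3/4)}\le\|F_z\|_{(7/8)}\Big(\sum_l\|(\Phi_l)_z\|_{(3/4)}^2\Big)^{1/2}.$$

By (3.3), the squares of the two factors on the right have integrals $1$ and $\dim V$ with respect to $\mu_{1/8}$. Hence the left side has integral at most $\sqrt N$. The image of $\mu_{1/8}$ under $z\mapsto2z$ is $\mu_{1/2}$. □

We now show that, on average, a translate of $F$ is concentrated near a single center.

**Proposition 3.2.** *Let*

$$A(y):=\inf_{v\in\mathbf C^s}\|W^{1/2}_{-v}F_y\|_{(3/4)}^2.$$

*The infimum is attained at some $v$ with $|v|^2\le8m$, the function $A$ is continuous, and*

$$\int A\,d\mu_{1/2}\le N. \tag{3.10}$$

*Proof.* Fix $y$, and put $G:=F_y/\|F_y\|_{(1/2)}$ and $\widetilde G:=W^{1/2}_{-v}G$. The squared $\|\cdot\|_{(1/2)}$ norms of the homogeneous parts of $\widetilde G$ form a probability distribution on the degrees. Its mean is $\frac12\sum_j\|\partial_j\widetilde G\|_{(1/2)}^2$. The corresponding mean for $G$ is at most $m$, and

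$$\partial_j\widetilde G=W^{1/2}_{-v}(\partial_jG-\bar v_jG).$$

If $|v|^2\ge8m$, the triangle inequality shows that the mean for $\widetilde G$ is at least $(|v|/\sqrt2-\sqrt m)^2\ge m$. By Jensen's inequality,

$$\|\widetilde G\|_{(3/4)}^2\ge(3/2)^m\ge\|G\|_{(3/4)}^2 .$$

Such a $v$ is therefore no better than $v=0$. Thus $A(y)$ is the minimum of a jointly continuous function over a fixed compact ball, which proves the first two assertions.

Put $\rho(y):=\|F_y\|_{(3/4)}$. By (3.5) with $t=1/2$, $\tau=1/4$, and $z=y-v/4$,

$$A(y)=\inf_z\rho(z)^2e^{4|y-z|^2}.$$

For any $x,y\in\mathbf C^s$ we take $z=(x+y)/2$. The parallelogram law gives

$$e^{-2|x|^2}\cdot A(y)e^{-2|y|^2}\le\rho(z)^2e^{|x-y|^2-2|x|^2-2|y|^2}=\big(\rho(z)e^{-2|z|^2}\big)^2.$$

The three functions here are integrable, since $A\le\rho^2$ and $\rho$ has polynomial growth. The Prékopa–Leindler inequality yields

$$\int A\,d\mu_{1/2}\le\Big(\int\rho\,d\mu_{1/2}\Big)^2,$$

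and (3.10) follows from (3.9). □

*Proof of Theorem 2.4.* We may assume that $\|p\|_2=1$. Let $F:=Sp$, so that $F(z)=\int p(x+z)\,d\gamma(x)$. The translates of a polynomial span the same space as its partial derivatives of all orders, and $S$ commutes with differentiation on polynomials. Hence Proposition 3.2 applies to $F$.

Let $\{\Psi_l\}$ be a basis of $V$ that is orthonormal for $\|\cdot\|_{(1/2)}$, and let $Z^y:=\sum_l\overline{\Psi_l(y)}\,\Psi_l$. Then

$$\int\|Z^y\|_{(1/2)}^2\,d\mu_{1/2}(y)\le N,\qquad G=\int G(y)Z^y\,d\mu_{1/2}(y),\quad G\in V. \tag{3.11}$$

Taking $G=F_{z/2}$ and evaluating at $z/2$, we obtain

$$F=\int G^y\,d\mu_{1/2}(y),\qquad G^y(z):=F_y(z/2)\,Z^y(z/2). \tag{3.12}$$

This integral takes values in a finite-dimensional space of polynomials.

Fix $y$, and let $v$ be a minimizer from Proposition 3.2. By the definition of $W^t_v$,

$$W^1_{-v}G^y(z)=\big(W^{1/2}_{-v}F_y\big)(z/2)\ \big(W^{1/2}_{-v}Z^y\big)(z/2).$$

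We apply (3.4) with $t_1=3/4$, $t_2=1/2$, and $t=3/10$. Since $\|G(\cdot/2)\|_{(4t)}=\|G\|_{(t)}$, we get

$$\|W^1_{-v}G^y\|_{(6/5)}\le A(y)^{1/2}\|Z^y\|_{(1/2)}=:\beta(y).$$

By (3.7) and (3.8), $S^{-1}G^y$ is $\beta(y)$ times a member of $X_m$. By (3.10), (3.11), and the Cauchy–Schwarz inequality, $\int\beta\,d\mu_{1/2}\le N$. It follows from (3.12) that, for every $f\in L^2(\gamma)$,

$$|\langle p,f\rangle|\le N\sup_{\pi\in X_m}|\langle\pi,f\rangle|.$$

The Hahn–Banach theorem gives (2.9).

Finally, if $|w|=1$, the univariate Hermite polynomial of degree $j$, evaluated at $w\cdot x$, lies in the range of $H_j$. Thus, for $g=\sum_{i=1}^n g_i(w_i\cdot x)\in\mathcal R_n$, all translates of $P_mg$ lie in the span of $1$ and the $nm$ functions $(w_i\cdot x)^j$, $1\le j\le m$. □

The next proposition passes from polynomial factors to plane waves.

**Proposition 3.3.** (a) *If $q$ is a polynomial of degree at most $D$ on $\mathbf R^k$, then*

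$$U_{a,b}\,q\in e^{D/2}\binom{k+D}{D}^{1/2}\|q\|_2\ \overline{\rm aco}\,\{U_{a',b'}1:\ |a'-a|^2+|b'-b|^2\le D\}.$$

(b) *For $0<\delta<1$ there is an $h$ with*

$$\|U_{a,b}1-h\|_2\le\delta,\qquad \|h\|_B\le C(1+|b|)e^{10|a|^2}/\delta.$$

*Proof.* (a) Given $\alpha$ with $|\alpha|\le D$, let $w(\vartheta):=(\sqrt{\alpha_j}\,e^{i\vartheta_j})_{j=1}^k$. By (3.6), with the convention $0^0=1$,

$$\psi_\alpha=\Big(\frac{\alpha!}{\alpha^\alpha}\Big)^{1/2}\frac1{(2\pi)^k}\int_{[0,2\pi]^k}e^{-i\alpha\cdot\vartheta}e_{w(\vartheta)}\,d\vartheta.$$

Here $\alpha!\le\alpha^\alpha$ and $|w(\vartheta)|^2\le D$. The function $U_{a,b}e_w$ is a multiple of $U_{a+\operatorname{Re}w,\,b+\operatorname{Im}w}1$, and a comparison of norms shows that the factor has modulus $e^{|w|^2/2}$. It remains to observe that the absolute values of the Hermite coefficients of $q$ have sum at most $\binom{k+D}{D}^{1/2}\|q\|_2$.

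(b) Multiplication by $e^{ib\cdot x}$ increases the Barron norm by a factor of at most $1+|b|$. We may therefore assume that $b=0$ and $r:=|a|>0$. Fix a smooth function $\zeta$ with $0\le\zeta\le1$, equal to $1$ on $[-1,1]$ and to $0$ off $[-2,2]$. Put

$$T:=2\sqrt{\log(2/\delta)},\qquad u(t):=e^{rt-r^2}\zeta\big((t-2r)/T\big),\qquad h(x):=u(a\cdot x/r).$$

The squared error is at most the Gaussian measure of $\{|t|>T\}$, and hence at most $2e^{-T^2/2}\le\delta^2$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|h\|_B\le C\Big(\int_{\mathbf R}(|u|^2+|u''|^2)\,dt\Big)^{1/2}\le C(1+r)^2\,T^{1/2}e^{r^2+2rT}.$$

Since $2rT\le8r^2+T^2/8$, this is at most $Ce^{10r^2}e^{T^2/4}=2Ce^{10r^2}/\delta$. □

Part (b) is useful only when $|a|$ is small, so packets far from the origin must be removed. This leads to the following counterpart of the splitting in [5].

**Proposition 3.4.** *Let $g\in\mathcal R_n$, $m\ge1$, and $0<\eta\le1/2$. There exist a measurable function $\omega:\mathbf R^s\to[0,1]$, a real function $h$, and an integer $d_1\le C\log(nm/\eta)$ such that*

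$$\int(1-\omega)\,d\gamma\le\eta,\qquad \|\omega P_mg-h\|_2\le\eta\|g\|_2,\qquad \|h\|_B\le2^{d_1}\binom{k+d_1}{d_1}\|g\|_2. \tag{3.13}$$

*Proof.* We may assume that $\|g\|_2=1$. After a rotation, $g$ depends only on the first $k=\min(s,n)$ coordinates, and we work in $\mathbf R^k$. Put

$$N:=nm+1,\qquad \delta:=\eta/(4N),\qquad \Lambda:=\log(1/\delta),\qquad L:=\lceil4/\delta^2\rceil.$$

*Step I.* The set $X_m$ is closed under multiplication by scalars of modulus at most one. By Theorem 2.4 and Maurey's lemma, there are packets $\pi_l=U_{a_l,b_l}\phi_l\in X_m$ such that

$$\Big\|P_mg-\frac NL\sum_{l=1}^L\pi_l\Big\|_2\le N\delta. \tag{3.14}$$

Let $D:=\lceil2\Lambda/\log(6/5)\rceil$. By (2.8) and (3.2),

$$\|\phi_l-P_D\phi_l\|_2\le\delta,\qquad \|P_D\phi_l\|_4\le3^{D/2}. \tag{3.15}$$

*Step II.* We define $R>0$ by $e^{-R^2/80}=\delta\,3^{-D/2}$, so that $R^2\le C\Lambda$. With $\chi_\Omega$ denoting the characteristic function of $\Omega$, let

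$$\Omega:=\{x:\ a_l\cdot x\le R|a_l|,\ 1\le l\le L\},\qquad \omega(x):=\int\chi_\Omega(x+3z)\,d\gamma(z).$$

If $x$ and $z$ are independent standard Gaussian vectors, then $x+3z$ has variance $10$ in every direction. Therefore

$$\int(1-\omega)\,d\gamma\le Le^{-R^2/20}\le L\delta^4\le\eta.$$

Writing $\omega_l(x):=\omega(x+2a_l)$, we have $\omega\pi_l=U_{a_l,b_l}(\omega_l\phi_l)$.

*Step III.* Suppose that $|a_l|\ge R$. If $x+2a_l+3z\in\Omega$, then $a_l\cdot(x+3z)\le-R|a_l|$. Hence $\int\omega_l\,d\gamma\le e^{-R^2/20}$, and $\|\omega_l\|_4\le\delta\,3^{-D/2}$. By (3.15) and Hölder's inequality, $\|\omega\pi_l\|_2\le2\delta$. In this case we put $h_l:=0$.

*Step IV.* Suppose that $|a_l|<R$. By Mehler's formula, $\omega_l=T_{1/\sqrt{10}}\,\psi$, where $\psi(y):=\chi_\Omega(2a_l+\sqrt{10}\,y)$. Thus $\|H_j\omega_l\|_2\le10^{-j/2}$, and (3.2) gives

$$\|\omega_l-P_{D'}\omega_l\|_4\le\sum_{j>D'}(3/10)^{j/2}\le\delta\,3^{-D/2}$$

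for a suitable integer $D'\le C\Lambda$, independent of $l$. The polynomial $q_l:=(P_{D'}\omega_l)(P_D\phi_l)$ has degree at most $D'':=D+D'$. By (3.15),

$$\|\omega_l\phi_l-q_l\|_2\le2\delta,\qquad \|q_l\|_2\le2.$$

Put $M:=2e^{D''/2}\binom{k+D''}{D''}^{1/2}$. By Proposition 3.3(a), the function $M^{-1}U_{a_l,b_l}q_l$ lies in the closed absolutely convex hull of functions $U_{a',b'}1$ with

$$|a'|^2\le(R+\sqrt{D''})^2\le C\Lambda,\qquad 1+|b'|\le1+\sqrt{8m}+\sqrt{D''}\le e^{C\Lambda}.$$

We approximate it within $\delta/(2M)$ by a finite absolutely convex combination of these functions. We then apply Proposition 3.3(b), with error $\delta/(2M)$, to each function in the combination, and multiply by $M$. This gives an $h_l$ such that

$$\|\omega\pi_l-h_l\|_2\le3\delta,\qquad \|h_l\|_B\le e^{C\Lambda}M^2/\delta\le e^{C\Lambda}\binom{k+D''}{D''}. \tag{3.16}$$

*Step V.* The estimates (3.16) now hold for every $l$. Let $h$ be the real part of $(N/L)\sum_lh_l$. Since $0\le\omega\le1$ and $\omega P_mg$ is real, (3.14) and (3.16) give

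$$\|\omega P_mg-h\|_2\le4N\delta=\eta.$$

Since $N\le e^\Lambda$, the last inequality in (3.13) holds for some integer $d_1$ with $D''\le d_1\le C\Lambda\le C\log(nm/\eta)$. □

We also need Barron's theorem for the measure $\gamma$. The argument is that of [3], with a truncation added.

**Proposition 3.5.** *Let $\sigma$ be sigmoidal, $0<\varepsilon\le1/2$, and $M\ge1/\varepsilon$. Every real $h$ with $\|h\|_B\le M$ lies within $\varepsilon$ in $L^2(\gamma)$ of a network $\sum c_i\sigma(w_i\cdot x+b_i)$ with at most $C_\sigma M^6$ neurons and $\sum|c_i|\le8M^2$.*

*Proof.* Write $h(x)=\int\cos(\xi\cdot x+\beta(\xi))\,d|\nu|(\xi)$, and put $T:=4M$. For $\xi\ne0$, the integrand is $u(t):=\cos(|\xi|t+\beta(\xi))$, where $t=\xi\cdot x/|\xi|$. We replace it by

$$u(-T)+\int_{-T}^Tu'(r)\chi_{\{t>r\}}\,dr.$$

This changes $h$ by at most $2\sqrt2\,Me^{-T^2/4}\le\varepsilon/2$ in $L^2(\gamma)$. The new function is $2TM=8M^2$ times an element of the real closed absolutely convex hull of the constant $1$ and the characteristic functions of half-spaces. By dominated convergence, each of these is a limit of neurons $\sigma(w\cdot x+b)$. Maurey's lemma, with error $\varepsilon/2$, completes the proof. □

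*Proof of Theorem 2.1.* Choose $g\in\mathcal R_n$ with $\|f-g\|_2\le E_n(f)+\varepsilon/4$. Since $E_n(f)\le\|f\|_2\le1$, we have $\|g\|_2\le3$. Apply Proposition 3.4 with $\eta:=(\varepsilon/4)^4$. If $C_0$ is large enough, then $\|h\|_B\le K$. By Hölder's inequality,

$$\|(1-\omega)f\|_2\le\|1-\omega\|_4\|f\|_4\le\eta^{1/4}=\varepsilon/4. \tag{3.17}$$

Consequently,

$$\begin{aligned}\|f-h\|_2&\le\|(1-\omega)f\|_2+\|f-P_mg\|_2+\|\omega P_mg-h\|_2\\&\le\varepsilon/4+\|f-P_mf\|_2+\|f-g\|_2+3\eta,\end{aligned}$$

which proves (2.5). Since $K\ge2^d\ge1/\varepsilon$, the last assertion follows from Proposition 3.5. □

*Proof of Corollary 2.2.* Let $\varepsilon\le1/2$ and $m:=\lceil(As^A/\varepsilon)^A\rceil$. By Proposition 3.5 and Theorem 2.1,

$$n_s(\varepsilon)\le n_{s,\sigma}(\varepsilon),\qquad n_{s,\sigma}(2\varepsilon)\le C_\sigma\big(b_s(\varepsilon)/\varepsilon\big)^6,\qquad b_s(3\varepsilon)\le1+K(s,n_s(\varepsilon),m,\varepsilon).$$

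The quasi-polynomial assertion follows from the first estimate in (2.4). If $\log n_s(\varepsilon)=o(s)$, the second estimate gives $\limsup_{s\to\infty}s^{-1}\log K\le\theta$ for every $\theta\in(0,1]$. This proves the subexponential assertion. □

We close this section with two examples. Put

$$\Delta(f):=\sup_{\xi\in\mathbf R^s}\Big|\int f(x)e^{i\xi\cdot x}\,d\gamma(x)\Big|. \tag{3.18}$$

Then $|\langle f,h\rangle|\le\Delta(f)\|h\|_B$. Hence, if $\|f\|_2=1$ and $\|f-h\|_2\le1/2$, we have $\|h\|_B\ge1/(2\Delta(f))$. For a harmonic polynomial $f$, the integral in (3.18) equals $e^{-|\xi|^2/2}f(i\xi)$.

First, the hypothesis $\|f\|_4\le1$ cannot be replaced by $\|f\|_2\le1$. The function

$$f(x):=(2^{m-1}m!)^{-1/2}\operatorname{Re}(x_1+ix_2)^m$$

has $\|f\|_2=1$ and belongs to $\mathcal R_{m+1}$, but $\Delta(f)\le2^{-(m-1)/2}$.

Second, let $s=r^2$, and let $f$ be the determinant of order $r$ divided by $\sqrt{r!}$. The squared determinant is distributed as a product of independent chi-square variables with $1,\dots,r$ degrees of freedom. Hence $\|f\|_2=1$ and $\|f\|_4^4=(r+1)(r+2)/2$. The translates of $f$ lie in the span of the minors, whose dimension is $N=\binom{2r}{r}\le4^r$. On the other hand, $|\det\xi|\le(|\xi|^2/r)^{r/2}$ gives $\Delta(f)\le(r!)^{-1/2}$.

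Thus no argument that uses only the dimension $N$ can give a polynomial bound for $K$. Moreover, a bound polynomial in $s$, $n$, $m$, and $1/\varepsilon$ in Theorem 2.1 would imply that the determinant is not a real linear combination of fewer than $r^{cr}$ powers of linear forms. The lower bounds known to us for this problem are only exponential in $r$ (cf. [17]).

## 4. LOCALIZED APPROXIMATION IN HIGH DIMENSIONS

In [5], localized approximation is tested on the characteristic function of the cube $Q:=[-1,1]^s$, which two hidden layers with $2s+1$ Heaviside neurons represent exactly. The dimension there is fixed, and the error is measured in $L^1$ on compact sets. Here we keep the norm of $L^2(\gamma)$ and let the dimension grow.

For a measurable set $E\subset\mathbf R^s$, put

$$\gamma^*(E):=\sup_{u\in\mathbf R^s}\gamma(E+u).$$

The following theorem uses no other information about the shape of $E$.

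**Theorem 4.1.** *For every measurable $E\subset\mathbf R^s$, every $g\in\mathcal R_n$, and every $m\ge1$,*

$$\|\chi_EP_mg\|_2\le(nm+1)\,\gamma^*(E)^{1/22}\,\|g\|_2. \tag{4.1}$$

*Consequently, there are absolute constants $C,c>0$ such that*

$$E_n(\chi_Q)\ge(1-Ce^{-cs})\|\chi_Q\|_2\qquad\text{whenever } n\le e^{cs}. \tag{4.2}$$

A standard way to bound the size of a network from below is to show that the target has small correlation with every single neuron (cf. [13]). This method normally requires a bound on the outer weights. For Gaussian inputs, the next theorem removes that requirement, and it suffices to test plane waves.

**Theorem 4.2.** *Let $f$ be real with $\|f\|_4\le1$, and let $\Delta(f)$ and $K$ be as in (3.18) and (2.3). For all $g\in\mathcal R_n$, $m\ge1$, and $0<\varepsilon\le1/2$,*

$$|\langle f,g\rangle|\le\big(K\Delta(f)+\|f-P_mf\|_2+\varepsilon\big)\|g\|_2. \tag{4.3}$$

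*In particular, suppose that real functions $f_s$ satisfy (2.6) and $\Delta(f_s)\le e^{-as}$ for some $a>0$. Then there is an $a'>0$ such that, for all large $s$,*

$$E_n(f_s)^2\ge\|f_s\|_2^2-e^{-a's}\qquad\text{whenever } n\le e^{a's}. \tag{4.4}$$

In both proofs we use the following observation. If $|\langle f,g\rangle|\le\beta\|g\|_2$ for all $g\in\mathcal R_n$, then expanding $\|f-g\|_2^2$ gives

$$E_n(f)^2\ge\|f\|_2^2-\beta^2. \tag{4.5}$$

*Proof of Theorem 4.1.* If $\phi$ satisfies (2.8), then (3.1) with $r^2=5/6$ gives $\|\phi\|_{11/5}\le1$. Since $1/2=5/11+1/22$, Hölder's inequality yields

$$\|\chi_EU_{a,b}\phi\|_2=\|\chi_{E-2a}\,\phi\|_2\le\gamma^*(E)^{1/22}.$$

Now (4.1) follows from Theorem 2.4.

To prove (4.2), let $u$ be the characteristic function of $[-1,1]$, normalized in the one-dimensional Gaussian $L^2$ norm. Then $f(x):=\prod_{i=1}^su(x_i)$ equals $\chi_Q/\|\chi_Q\|_2$. Replacing the jumps of $u$ by linear ramps of width $j^{-1/2}$ and using (2.1), we get $\|u-P_ju\|_2^2\le Cj^{-1/2}$. Hence

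$$\|f-P_{sj}f\|_2^2\le1-\|P_ju\|_2^{2s}\le Csj^{-1/2}.$$

We have $\gamma^*(Q)=\gamma(Q)$, so $\gamma^*(Q)^{1/22}=e^{-4c_1s}$ for an absolute constant $c_1>0$. Let $n\le e^{c_1s}$, $j:=\lceil e^{2c_1s}\rceil$, and $m:=sj$. For $g\in\mathcal R_n$, the estimate (4.1) gives

$$|\langle f,g\rangle|\le\|f-P_mf\|_2\|g\|_2+\|\chi_QP_mg\|_2\le Cse^{-c_1s/2}\|g\|_2.$$

By (4.5), the estimate (4.2) holds with $c=c_1/2$. □

*Proof of Theorem 4.2.* Take $\omega$ and $h$ from Proposition 3.4 with $\eta=(\varepsilon/4)^4$, and write

$$\langle f,g\rangle=\langle f-P_mf,g\rangle+\langle(1-\omega)f,P_mg\rangle+\langle f,\omega P_mg-h\rangle+\langle f,h\rangle.$$

By (3.13) and (3.17), the four terms are bounded by $\|g\|_2$ times $\|f-P_mf\|_2$, $\varepsilon/4$, $\eta$, and $K\Delta(f)$, respectively. This proves (4.3).

For the last assertion, let $\theta:=\min(1,a/2)$. For a small $t>0$, take $n\le e^{ts}$, $\varepsilon:=e^{-ts}$, and $m:=\lceil(As^A/\varepsilon)^A\rceil$. If $t$ is small enough in terms of $a$ and $A$, the second estimate in (2.4) gives $K\Delta(f_s)\le e^{-as/4}$ for all large $s$. By (4.3), we may apply (4.5) with $\beta=e^{-as/4}+2e^{-ts}$, and (4.4) follows. □

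## BIBLIOGRAPHY

1. K. Ball, *The reverse isoperimetric problem for Gaussian measure*, Discrete Comput. Geom. **10** (1993), 411–420.
2. V. Bargmann, *On a Hilbert space of analytic functions and an associated integral transform*, Comm. Pure Appl. Math. **14** (1961), 187–214.
3. A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory **39** (1993), 930–945.
4. S. G. Bobkov, I. Gentil, and M. Ledoux, *Hypercontractivity of Hamilton–Jacobi equations*, J. Math. Pures Appl. **80** (2001), 669–696.
5. C. K. Chui, X. Li, and H. N. Mhaskar, *Neural networks for localized approximation*, Math. Comp. **63** (1994), 607–623.
6. ———, *Limitations of the approximation capabilities of neural networks with one hidden layer*, Adv. Comput. Math. **5** (1996), 233–243.
7. G. Cybenko, *Approximation by superpositions of a sigmoidal function*, Math. Control Signals Systems **2** (1989), 303–314.
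8. A. Daniely, *Depth separation for neural networks*, Proc. Conference on Learning Theory, 2017, pp. 690–696.
9. W. E, C. Ma, and L. Wu, *The Barron space and the flow-induced function spaces for neural network models*, Constr. Approx. **55** (2022), 369–406.
10. R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Related Fields **176** (2020), 737–755.
11. R. Eldan and O. Shamir, *The power of depth for feedforward neural networks*, Proc. Conference on Learning Theory, 2016, pp. 907–940.
12. R. J. Gardner, *The Brunn–Minkowski inequality*, Bull. Amer. Math. Soc. **39** (2002), 355–405.
13. A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán, *Threshold circuits of bounded depth*, J. Comput. System Sci. **46** (1993), 129–154.
14. S. Janson, *Gaussian Hilbert spaces*, Cambridge Univ. Press, Cambridge, 1997.
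15. S. Janson, J. Peetre, and R. Rochberg, *Hankel forms and the Fock space*, Rev. Mat. Iberoamericana **3** (1987), 61–138.
16. A. R. Klivans, R. O'Donnell, and R. A. Servedio, *Learning geometric concepts via Gaussian surface area*, Proc. 49th IEEE Symposium on Foundations of Computer Science, 2008, pp. 541–550.
17. J. M. Landsberg and Z. Teitler, *On the ranks and border ranks of symmetric tensors*, Found. Comput. Math. **10** (2010), 339–366.
18. Y. Liu, T. Mao, J. W. Siegel, and J. Xu, *Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere*, preprint, arXiv:2611.00656, 2026.
19. Y. Liu, T. Mao, and J. Xu, *Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains*, preprint, arXiv:2611.13952, 2026.
20. B. Maurey, *Some deviation inequalities*, Geom. Funct. Anal. **1** (1991), 188–197.
21. N. Nisan and A. Wigderson, *Lower bounds on arithmetic circuits via partial derivatives*, Comput. Complexity **6** (1996/97), 217–234.
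22. G. Vardi and O. Shamir, *Neural networks with small weights and depth-separation barriers*, Advances in Neural Information Processing Systems **33** (2020).
23. L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna, *Depth separation beyond radial functions*, J. Mach. Learn. Res. **23** (2022), no. 122, 1–56.
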